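# Sharpness-Aware Minimization with a Random Radius Escapes Narrow Valleys of Any Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

With learning rate $\eta$, stochastic gradient descent (SGD) needs time exponential in $1/\eta$ to leave a valley of the loss. Sharpness-Aware Minimization (SAM) is believed to escape faster and to explore more minima. We prove that the exponential barrier disappears when the radius of SAM is occasionally redrawn at random from $[0,\rho]$. For a generic smooth loss in any dimension, the mean exit time from a valley is polynomial in $1/\eta$ whenever the valley, together with some critical point outside it, has diameter less than $\rho$. For a confining loss and large $\rho$, the iterates visit every critical point, including the global minimum, in polynomial time. These bounds use the exact ascent direction. When one batch of size $B$ supplies both gradients, the escape exponent is $O(\log B)$, against $\Omega(B)$ for SGD. Conversely, the barrier survives a large constant radius, and it survives SAM steps that are rare and evenly spaced. The proof joins critical points by curves of spurious equilibria of SAM and shows that the radius alone can steer along them.

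**Keywords** Sharpness-Aware Minimization, Escape Efficiency, Nonconvex Optimization, Homotopy, Controllability

## Chapter 1. Introduction

Flat minima are associated with good generalization [2], and SAM [3] was designed to find them. SAM moves a distance $\rho$ along the normalized gradient and updates the original parameter with the gradient found there. To choose among valleys, however, an optimizer must be able to leave the wrong ones.

For SGD this ability is well understood. Its mean exit time is exponential in $1/\eta$ [4, 5]. [6] obtained matching exponential bounds for the time it takes to reach a global minimum.

Park [1] brought this viewpoint to SAM. That thesis argues that exact inner maximization makes a locally quadratic valley sharper and shallower, which lowers the exponent, and infers that SAM explores more minima. It also remarks that valleys narrower than $\rho$ should disappear, speculates that periodic SAM steps suffice for escape, and suggests scheduling $\rho$. It does not establish any of this for the two-gradient update used in practice.

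Later analyses of that update are mostly local. [7] treats quadratics, and [8] follows SAM along a manifold of minimizers as $\rho\to0$. [9] proves linear instability of sharp minima and describes an escape that stays in the same valley. [10] studies escape in a quadratic model.

Other work finds new traps for SAM, such as saddle points [11]. The closest result to ours is [12], which shows that SAM can stall at *hallucinated minimizers*: noncritical points whose ascent step lands on a minimizer. On a different question, [13] separates decaying from constant learning rates for SGD on block-separable losses, with bounds polynomial in the dimension.

We show that the points where SAM stalls become a means of transport once the radius varies. This gives two main results: (a) **SAM with a random radius leaves narrow valleys of any depth in time polynomial in $1/\eta$**, and (b) **with a large enough range of radii, it reaches the global minimum in such time**. Our contributions are the following.

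- We prove (a) and (b) for generic smooth losses in every dimension. We know of no earlier subexponential bound for SAM on general nonconvex losses in this limit. Weaker bounds cover all analytic losses and shared-batch SAM.
- We identify schedules that keep the barrier. Our threshold on $\rho$ is sharp in dimension one. Any positive fraction of SAM steps removes the barrier when taken in bursts, whereas the periodic schedule of [1] keeps it when the period is long.

The curves we use are those of the fixed-point homotopy [14], and our parity argument is in the spirit of [15]. Nets of curves joining critical points were studied in global optimization [16]. The probability estimates use the change of measure of Freidlin–Wentzell theory [17].

## Chapter 2. Preliminaries

Section 2.1 defines the algorithm, Section 2.2 the exit time, and Section 2.3 the class of losses.

**Primitives** The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is $C^\infty$, and its Hessian $H_w=\nabla^2\mathcal L(w)$ is bounded. We write $\operatorname{dir}v=v/|v|$ and $\operatorname{dir}0=0$. The open ball of radius $r$ about $w$ is $B_r(w)$. The positive constants $C$ and $\kappa$ may change between occurrences but never depend on $\eta$. All bounds are for sufficiently small $\eta$.

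### 2.1 Sharpness-Aware Minimization

As in [1, 5], the gradient on a batch of size $B\ge1$ has Gaussian error:
$$g_t(w)=\nabla\mathcal L(w)+B^{-1/2}\Sigma(w)\xi_t .$$
The $\xi_t$ are independent standard Gaussian vectors. The matrix $\Sigma$ is measurable, and $\Sigma$ and $\Sigma^{-1}$ are bounded.

Unless stated otherwise, SAM with radii $r_t\in[0,\rho]$ uses the exact ascent direction, as in the $n$-SAM of [18]:
$$w_{t+1}=w_t-\eta\,g_t\big(w_t+r_t\operatorname{dir}\nabla\mathcal L(w_t)\big).\tag{2.1}$$
Its drift is
$$f_r(w)=-\nabla\mathcal L\big(w+r\operatorname{dir}\nabla\mathcal L(w)\big).$$
The *shared-batch* version is
$$w_{t+1}=w_t-\eta\,g_t\big(w_t+r_t\operatorname{dir}g_t(w_t)\big).\tag{2.2}$$
Both are SGD when $r_t=0$.

**Definition 2.1.1.** (Random radius) Fix $\rho>0$ and $q\in(0,1)$. Training is divided into phases whose lengths are uniform on $\{1,\dots,\lceil1/\eta\rceil\}$. The radius is constant within a phase. It is uniform on $(0,\rho)$ with probability $q$, and zero otherwise. All draws are independent of each other and of the noise.

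### 2.2 Escape Efficiency

For an open set $D$ containing $w_0$, the exit time is $\nu=\min\{t\eta:w_t\notin D\}$. The escape efficiency of [1] is $1/\mathbb E[\nu]$. We call
$$\limsup_{\eta\to0}\eta\ln\mathbb E[\nu]$$
the *escape exponent*. For SGD at a nondegenerate local minimum it is at least $\kappa B$. This known fact is also a case of Theorem 3.3.1.

### 2.3 Generic Losses

For a critical point $c$, let $\Gamma_c$ be the set where the gradient vanishes or points at $c$:
$$\Gamma_c=\{w\ne c:\ \nabla\mathcal L(w)=\mu(c-w)\text{ for some }\mu\ge0\}.$$
For $w\in\Gamma_c$, put $v=c-w$, $M=H_w+\mu I$, and
$$k(w,c)=\dim\operatorname{span}\{(H_cM)^jH_cv:\ j\ge0\}.$$

**Definition 2.3.1.** (Generic loss) The loss is *generic* if the following hold.

- (G1) Every critical point is nondegenerate.
- (G2) For every critical $c$ and every $w\in\Gamma_c$, the matrix $[M,v]$ has rank $d$, and $k(w,c)\ge d-1$.
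- (G3) We have $k(w,c)=d$ for all but countably many such pairs, and for every pair in which $w$ is critical.

**Proposition 2.3.2.** *(Almost every loss is generic) For every smooth $\mathcal L$ and Lebesgue-almost every polynomial $P$ of degree at most five, $\mathcal L+Pe^{-|w|^2}$ is generic.*

The proof is in Section 6.1.

## Chapter 3. Proposed Theory

We describe the mechanism in Section 3.1, state the escape theorems in Section 3.2, and examine the role of the radius in Section 3.3.

### 3.1 Motivation

Consider a double well on $\mathbb R$, with minima $m<c$ and a maximum between them. While $w$ lies between $m$ and the maximum, its gradient points at $c$. If $r$ is slightly less than $c-w$, the ascent step lands just to the left of $c$, where the slope is negative. The iterate therefore moves right, which is uphill. Decreasing $r$ carries it to the top, however high the barrier is.

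In higher dimensions there are two difficulties. The gradient points at $c$ only on the curve $\Gamma_c$, and that curve need not lead to $c$. Moreover, a single scalar has to steer $d$ coordinates along a curve that may be unstable. We resolve the first difficulty by using two curves, $\Gamma_c$ and $\Gamma_m$, and the second by controllability.

### 3.2 Escape Efficiency of SAM

**Theorem 3.2.1.** *(Narrow valleys are left in polynomial time) Let $\mathcal L$ be generic and $D$ bounded and open. Suppose there is a critical point $c\notin\overline D$ with*
$$\operatorname{diam}\big(\overline D\cup\{c\}\big)<\rho.\tag{3.1}$$
*Then there is a constant $C$ such that SAM with a random radius satisfies*
$$\sup_{w_0\in D}\mathbb E[\nu]\le\eta^{-C}.$$

The set $D$ may contain any number of minima and saddles. Its depth affects only the constant $C$. The point $c$ may be of any type, and the algorithm is not told where it is. The proof is in Section 6.2.

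For the global result, assume that the loss is confining:
$$\langle\nabla\mathcal L(w),w\rangle\ge\alpha|w|^2-\alpha'\quad\text{for some }\alpha,\alpha'>0.\tag{3.2}$$
A Lipschitz loss with weight decay is an example. Under (3.2), the set
$$W=\{w:\ \langle\nabla\mathcal L(w),w-a\rangle\le0\text{ for some critical point }a\}$$
is compact.

**Theorem 3.2.2.** *(Every minimum is reached in polynomial time) Let $\mathcal L$ be generic and satisfy (3.2), and let $\rho>\operatorname{diam}W$. Let $c$ be any critical point, let $\epsilon>0$, and put $\nu_c=\min\{t\eta:|w_t-c|<\epsilon\}$. Then there is a constant $C$ such that, for every $w_0$, SAM with a random radius satisfies*
$$\mathbb E[\nu_c]\le\eta^{-C}(1+|w_0|^2).$$

When $c$ is a global minimum, the exponential hitting time of SGD [6] thus becomes polynomial. The method makes no long jumps and never evaluates the loss. The proof is in Section 6.3.

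The next theorem relaxes, in turn, genericity and exact ascent.

**Theorem 3.2.3.** *(Degenerate losses and shared batches) Let $D$ be bounded and open, let $c\notin\overline D$ be a critical point satisfying (3.1), and use a random radius.*

*(i) If $\mathcal L$ is real-analytic near $\overline D+\overline{B_\rho(0)}$, the escape exponent of (2.1) is zero. Genericity is not required.*

*(ii) If $\mathcal L$ is generic, the escape exponent of (2.2) is at most $C\ln B$ for all large $B$, with $C$ independent of $B$.*

Part (i) allows the symmetries and manifolds of minimizers found in networks with analytic activations. The global bound on the Hessian is harmless here, because $\nu$ depends only on the loss within distance $\rho$ of $D$. The proof is in Section 6.4.

### 3.3 Role of the Radius

**Theorem 3.3.1.** *(Radii that see only rising walls keep the barrier) Let $w^*$ be a nondegenerate local minimum and $R\subset[0,\rho]$ a compact set. Suppose that*
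$$\langle\nabla\mathcal L(w^*+ru),u\rangle>0\quad\text{for all }|u|=1\text{ and }r\in R\setminus\{0\}.\tag{3.3}$$
*Start (2.1) at $w^*$ with any radii in $R$, possibly depending on the past. For every open $D\ni w^*$,*
$$\liminf_{\eta\to0}\eta\ln\mathbb E[\nu]\ge\kappa B,$$
*with $\kappa>0$ independent of $B$.*

This has two consequences. First, under (3.2), condition (3.3) holds with $R=\{0,\rho\}$ for all large $\rho$. A large constant radius therefore cannot replace the random one in Theorem 3.2.2, even if it is switched on and off.

Second, let $\rho^*$ be the distance from $w^*$ to the nearest other critical point of a generic loss. If $\rho>\rho^*$, small balls around $w^*$ are left in polynomial time. If $\rho<\rho^*$ and $d=1$, then (3.3) holds with $R=[0,\rho]$, and the time is exponential. The threshold is equally sharp in any dimension when the loss has positive radial derivative throughout $B_{\rho^*}(w^*)\setminus\{w^*\}$.

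A constant radius does detect nearby critical points when their number has the right parity.

**Theorem 3.3.2.** *(Escape at a constant radius) Let $w^*$ be a local minimum. Suppose $\overline{B_\rho(w^*)}$ contains an even number of critical points, all nondegenerate and none on its boundary. Then for some $\epsilon>0$, the update (2.1) with $r_t\equiv\rho$ and $w_0=w^*$ leaves $B_\epsilon(w^*)$ within $1/\eta$ steps with probability at least $\eta^C$.*

Both theorems are proved in Section 6.5.

## Chapter 4. Proposed Framework

### 4.1 Motivation

To save computation, Parsimonious SAM (PSAM) [1] takes one SAM step in every $n$ steps during exploration. For long periods, the intervening SGD steps undo its progress.

**Theorem 4.1.1.** *(Long periods keep the barrier) Let $D$ be a bounded component of $\{\mathcal L<\ell\}$ with $g_{\min}=\min_{\partial D}|\nabla\mathcal L|>0$. Let $g_{\max}$ be the largest gradient norm within distance $\rho$ of $\partial D$. Suppose that at most one of any $n$ consecutive radii is nonzero, where*
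$$n>1+g_{\max}/g_{\min}.$$
*Then (2.1) satisfies $\liminf_{\eta\to0}\eta\ln\mathbb E[\nu]>0$ from every $w_0\in D$, however the radii in $[0,\rho]$ are chosen from the past.*

The period is thus limited by the ratio of a steep slope to a flat one, much like the ratio that defines asymmetric valleys [19]. The proof is in Section 6.5.

### 4.2 Method

We propose to spend the same budget in bursts, by using Definition 2.1.1 with $q=1/n$ during exploration. The long-run fraction of SAM steps is again $1/n$. Theorems 3.2.1 and 3.2.2 hold for every $q\in(0,1)$.

On a valley satisfying the hypotheses of Theorems 3.2.1 and 4.1.1, the two schedules therefore have the same average cost per step. One needs exponential time to escape, and the other needs polynomial time.

## Chapter 5. Concluding Remark

The spurious equilibria of SAM, taken over all radii, join the critical points of the loss. A random radius moves the iterate between them, so escape is governed by the distances between critical points. This proves, for the two-gradient update with a varying radius, a strong form of the exploration effect anticipated in [1].

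The results have several limits. The power $C$ depends on the loss and the dimension, so they do not give an algorithm that is efficient in $d$. The noise must be nondegenerate, and $\rho$ must be comparable to the distances between critical points. Theorem 3.2.2 concerns visiting a minimum, and a later stage of training is needed to remain there. We report no experiments and make no claim about generalization.

## Chapter 6. Supplementary Materials

### 6.1 Proof of Proposition 2.3.2

**Lemma 6.1.1.** *Consider triples $(S,M,v)$ with $S,M$ symmetric, $S$ invertible and $v\neq0$. The semialgebraic set on which $V=\operatorname{span}\{(SM)^jSv:j\ge0\}$ has dimension $k$ has codimension at least $d-k$. The set on which $[M,v]$ has rank below $d$ has codimension at least two.*

*Proof.* Use $(S^{-1},M,b)$ as coordinates, where $b=Sv$. The space $V$ contains $b$ and satisfies $MV\subset S^{-1}V$. Put $J=(S^{-1}V)^\perp$ and $i=\dim(J\cap V)$. Then $i$ is the corank of the form $S^{-1}$ restricted to $V$.

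Fix $V$ and $i$, and count conditions.

- The inclusion $b\in V$ imposes $d-k$ conditions.
- Corank $i$ imposes $\binom{i+1}2$ conditions on $S^{-1}$.
- Given $S^{-1}$, the equations $x^\top My=0$ for $x\in J$ and $y\in V$ impose $k(d-k)-\binom i2$ independent conditions on $M$. Indeed, the kernel of symmetrization on $J\otimes V$ is $\Lambda^2(J\cap V)$.

Letting $V$ vary restores at most $k(d-k)$ dimensions. The codimension is therefore at least $d-k+i$.

If $[M,v]$ has rank below $d$, some unit vector $x$ satisfies $Mx=0$ and $\langle x,v\rangle=0$. These are $d+1$ conditions, and $x$ has $d-1$ parameters. ∎

Put $\mathcal L_P=\mathcal L+Pe^{-|w|^2}$. The derivatives of $\mathcal L_P$ up to order two can be prescribed freely at two distinct points. To see this, take $P=(1-\lambda)^3P_1+\lambda^3P_2$, with $P_1,P_2$ quadratic and $\lambda$ an affine function equal to $0$ and $1$ at the two points. Hence the map
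$$(w,c,\mu,P)\mapsto\Big(\nabla\mathcal L_P(c),\ \nabla\mathcal L_P(w)-\mu(c-w),\ \nabla^2\mathcal L_P(c),\ \nabla^2\mathcal L_P(w)+\mu I,\ c-w\Big)$$
is a submersion on $\{w\ne c\}$. It remains one when $\mu$ is fixed at zero.

Let $\mathcal Z$ be a semialgebraic set of triples of codimension at least $j$. Then $\{0\}\times\{0\}\times\mathcal Z$ is a finite union of manifolds of codimension at least $2d+j$. Consider its preimage in the $(2d+1)$-dimensional space of $(w,c,\mu)$. By parametric transversality, for almost every $P$ this preimage is empty if $j=2$. If $j=1$, it is countable and misses $\{\mu=0\}$.

The same theorem applied to $(c,P)\mapsto\nabla\mathcal L_P(c)$ gives (G1). Lemma 6.1.1 then gives (G2) and (G3). ∎

### 6.2 Proof of Theorem 3.2.1

We first find a path of equilibria that leaves $D$. We then turn it into an exact trajectory of $\dot w=f_r(w)$, and finally bound the probability of following that trajectory.

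**Lemma 6.2.1.** *(Parity) Let $\mathcal L$ be generic and $K$ compact. Let $m\in K$ be a local minimum and $c\notin K$ a critical point. There is a path from $m$ to a point outside $K$ made of finitely many arcs of $\Gamma_c$ and $\Gamma_m$. Consecutive arcs meet at critical points, and their interiors contain none.*

*Proof.* The derivative of $(w,\mu)\mapsto\nabla\mathcal L(w)-\mu(c-w)$ is $[M,-v]$, which is onto along $\Gamma_c$ by (G2). When $\mu=0$, the matrix $M$ is invertible, so the solutions are locally a graph over $\mu$. Thus $\Gamma_c$ is a one-dimensional manifold whose boundary consists of the critical points other than $c$. Likewise, $\Gamma_m$ is a one-dimensional manifold whose boundary consists of the critical points other than $m$.

The set $\Gamma_c\cap K$ is compact because $c\notin K$. The set $\Gamma_m\cap K$ is compact because $\langle\nabla\mathcal L(w),w-m\rangle>0$ in a punctured neighborhood of $m$. So a component of either curve that contains a critical point and stays in $K$ is a compact arc with exactly two critical endpoints.

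Suppose no path of the stated kind leaves $K$. Let $\mathcal S$ consist of $m$ and the critical points that such paths reach. It is finite by (G1). The arcs of $\Gamma_c$ divide $\mathcal S$ into pairs, and the arcs of $\Gamma_m$ divide $\mathcal S\setminus\{m\}$ into pairs. Hence $|\mathcal S|$ is both even and odd, a contradiction. ∎

The drift is discontinuous at critical points. This allows trajectories to leave and enter them in finite time.

**Lemma 6.2.2.** *(Departure) Let $a$ be a nondegenerate critical point. Suppose*
$$-H_a\nabla\mathcal L(a+ru_0)=\lambda u_0,\qquad |u_0|=1,\quad\lambda\ne0.$$
*Then $\dot w=\operatorname{sign}(\lambda)f_r(w)$ has a solution on some interval $(0,s_0]$ such that $w(s)\to a$ and $\nabla\mathcal L(w(s))/s\to|\lambda|u_0$ as $s\to0$.*

*Proof.* We treat $\lambda>0$. The other case follows by changing the sign of the field. Near $a$, use $g=\nabla\mathcal L(w)$ as a coordinate, with inverse $\psi$. Write $g=\sigma u$ with $|u|=1$. Then
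$$\dot g=\Phi(\sigma,u,r):=-H_{\psi(\sigma u)}\nabla\mathcal L\big(\psi(\sigma u)+ru\big),\tag{6.1}$$
and $\Phi$ is smooth across $\sigma=0$. After the time change $ds=\sigma\,d\tau$, the system becomes
$$\sigma'=\sigma\langle u,\Phi\rangle,\qquad u'=\Phi-\langle u,\Phi\rangle u.$$

The point $(0,u_0)$ is an equilibrium. The covector $d\sigma$ is a left eigenvector of the linearization with eigenvalue $\lambda>0$, so it does not vanish on the unstable subspace. The strong unstable manifold is tangent to that subspace, whether or not the equilibrium is hyperbolic. It therefore contains a point with $\sigma>0$.

The backward orbit of this point keeps $\sigma>0$ and converges exponentially to $(0,u_0)$. Thus $s=\int_{-\infty}^\tau\sigma$ is finite, and $\dot g\to\lambda u_0$ as $s\to0$. ∎

A *plan* is a Lipschitz path $\gamma:[0,T]\to\mathbb R^d$ together with a radius $r:[0,T]\to[0,\rho]$ that is constant on finitely many intervals. Its *action* is
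$$\mathcal A=\int_0^T|\dot\gamma-f_r(\gamma)|^2\,ds.$$
A *route* is a plan with $\mathcal A=0$ whose set $Z$ of visiting times to critical points is finite, contains $0$, and satisfies
$$|\nabla\mathcal L(\gamma(s))|\ge\kappa\operatorname{dist}(s,Z).\tag{6.2}$$

We need two standard facts from control theory [20]. Let $\dot x=F(x,r)$ be smooth with $F(p,r_p)=0$. At that point put $A=\partial_xF$, $b=\partial_rF$ and $V=\operatorname{span}\{A^jb:j\ge0\}$.

- **(C1)** If $V=\mathbb R^d$, then $p$ has a neighborhood $U$ in which any point can be steered to any other by a piecewise constant control. By shrinking $U$, we can keep $(x,r)$ arbitrarily close to $(p,r_p)$. If $F$ depends smoothly on a parameter, one $U$ serves all nearby parameter values.
- **(C2)** Replacing $A$ by $A+by^\top$ changes neither $V$ nor the induced map on $\mathbb R^d/V$. The eigenvalues on $V$ can be given any real values by the choice of $y$.

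Fact (C1) is the implicit function theorem for the time-one map, restricted to a suitable $d$-dimensional space of piecewise constant controls. Fact (C2) is pole placement.

**Lemma 6.2.3.** *(Steering) In Lemma 6.2.1, suppose also that $\operatorname{diam}(K\cup\{c\})<\rho$. Then there is a route from $m$ to a noncritical point of $(\Gamma_c\cup\Gamma_m)\setminus K$.*

*Proof.* Call a noncritical point of an arc *good* if $k=d$ there. Good points are dense by (G3). Stop the path of Lemma 6.2.1 at a good point just outside $K$, so that the whole path is at distance less than $\rho$ from both $c$ and $m$. We treat an arc of $\Gamma_c$. The argument for $\Gamma_m$ is identical.

*Step 1: moving along an arc.* Let $p$ be an interior point of the arc. Put $r_p=|c-p|$ and $u=\operatorname{dir}(c-p)$. The ascent step from $p$ with radius $r_p$ lands on $c$, so $f_{r_p}(p)=0$. Since $|\nabla\mathcal L(p)|=\mu r_p$, differentiation gives
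$$b=-H_cu,\qquad A=-H_c\big(I+\mu^{-1}(I-uu^\top)H_p\big)=-\mu^{-1}H_cM-\mu^{-1}b\,u^\top H_p .$$

By (C2) and (G2), $\dim V=k(p,c)\ge d-1$. So $A$ has at most one eigenvalue on $\mathbb R^d/V$, and it is real. It is also nonzero, because $[A,b]$ has rank $d$ by (G1) and (G2). Hence we can choose $y$ so that the eigenvalues of $A+by^\top$ are all negative or all positive.

Suppose they are negative. For $p''$ on the arc near $p$, the feedback $r=r_{p''}+\langle y,w-p''\rangle$ makes $p''$ an equilibrium. Near $p$, the Jacobians of these closed-loop systems are close to $A+by^\top$, so they share a quadratic Lyapunov form. Consequently $p''$ attracts a neighborhood of $p$ that does not depend on $p''$.

Let $p'$ and $p''$ be good points near $p$. The closed-loop trajectory from $p'$ enters, in finite time, the neighborhood of $p''$ given by (C1). So does the trajectory of a sufficiently fine piecewise constant approximation of its control. Fact (C1) then takes it exactly to $p''$. If the eigenvalues are positive, apply this argument to $-f_r$ and reverse time.

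By compactness of subarcs and density of good points, any good point of the arc can be steered to any other. These trajectories avoid critical points.

*Step 2: leaving and entering an endpoint.* Let $a$ be a critical endpoint of the arc. Put $r_*=|c-a|$ and $u_*=\operatorname{dir}(c-a)$. In (6.1), set $z=g/\epsilon$ and divide time by $\epsilon$. This gives
$$z'=\Phi(\epsilon|z|,\operatorname{dir}z,r).$$
This family is smooth in $\epsilon$ near $z=u_*$. At $\epsilon=0$ it has the equilibrium $(u_*,r_*)$, with
$$b=-H_aH_cu_*,\qquad A=-r_*H_aH_c(I-u_*u_*^\top).$$
Here $V=H_a\operatorname{span}\{(H_cH_a)^jH_cu_*:j\ge0\}$, which is $\mathbb R^d$ by (G3). Fact (C1) gives a neighborhood $U$ of $u_*$ that serves all small $\epsilon$.

The map $(u,r)\mapsto-H_a\nabla\mathcal L(a+ru)$, with $|u|=1$, vanishes at $(u_*,r_*)$ and is a local diffeomorphism there. By the implicit function theorem, the equation of Lemma 6.2.2 has a solution with $u_0\in U$ and $r\in(0,\rho)$ for every small $\lambda$.

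Fix a small $\lambda>0$. Choose a good point $p$ close to $a$ and put $\epsilon=|\nabla\mathcal L(p)|$. The $z$-coordinate of $p$ is $\operatorname{dir}(c-p)$, which lies in $U$. The trajectory of Lemma 6.2.2 also has $z\in U$ when $|g|$ first reaches $\epsilon$. From there, (C1) steers it to $p$. Taking $\lambda<0$ and reversing time gives a trajectory from a good point into $a$.

Concatenating these pieces gives a plan of action zero. It meets critical points only at the endpoints of arcs, where Lemma 6.2.2 gives (6.2). ∎

We turn to the stochastic iteration. The inequality $|\operatorname{dir}g-\operatorname{dir}g'|\le2|g-g'|/|g|$ gives, for noncritical $x$ and every $w$,
$$|f_r(x)-f_{r'}(w)|\le C\Big(|r-r'|+|x-w|+\frac{|x-w|}{|\nabla\mathcal L(x)|}\Big).\tag{6.3}$$
When $r=r'=0$, the last term can be dropped and $x$ may be critical.

A sequence of radii *matches* a plan if it switches at the steps $\lfloor s/\eta\rfloor$ corresponding to the plan's switching times $s$, stays within $\eta$ of the planned values, and is zero where they are zero. A plan is *regular* if $|\nabla\mathcal L(\gamma)|$ is bounded away from zero where $r>0$.

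**Lemma 6.2.4.** *(Following a plan) Run (2.1) for $N=\lfloor T/\eta\rfloor$ steps with fixed radii that match a plan. Put $e_0=w_0-\gamma(0)$.*

*(a) If the plan is regular, then $|w_N-\gamma(T)|^2\le C(e^{-T}|e_0|^2+\eta)$ with probability at least*
$$\exp\Big(-C_0B\mathcal A/\eta-CB\big(1+T+|e_0|^2/\eta\big)\Big).$$
*The constant $C_0$ depends only on $\Sigma$. The constant $C$ is independent of $B$. It depends on the plan only through the number of intervals, bounds on $|\gamma|$ and $|\dot\gamma|$, and the lower bound in the definition of regularity.*

*(b) Suppose the plan rests at a critical point for unit time with $r=0$ and then follows a route. If $|e_0|=O(\sqrt\eta)$, then $|w_N-\gamma(T)|=O(\eta)$ with probability at least $\eta^C$. If $e_0=0$, the rest may be omitted.*

*Proof.* Put $x_t=\gamma(\eta t)$ and $e_t=w_t-x_t$. The update has the form $w_{t+1}=w_t+\eta f_{r_t}(w_t)+\zeta_t$. Conditionally on the past, $\zeta_t$ is a centered Gaussian with covariance comparable to $\eta^2I/B$.

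Given numbers $\theta_t\in[0,1]$, let $Q$ be the law obtained by keeping the covariance and changing the drift so that
$$e_{t+1}=(1-\theta_t)e_t+\zeta_t.$$
The chain rule for relative entropy gives
$$\mathrm{KL}(Q\|\mathbb P)\le\frac{B\sup\|\Sigma^{-1}\|^2}{2\eta^2}\sum_{t<N}\mathbb E_Q\big|x_{t+1}-x_t-\eta f_{r_t}(w_t)-\theta_te_t\big|^2.\tag{6.4}$$
By data processing, an event of $Q$-probability at least $1/2$ has $\mathbb P$-probability at least $\frac14e^{-2\mathrm{KL}}$. By Markov's inequality, it is enough to bound (6.4) and $\mathbb E_Q|e_N|^2$.

(a) Take $\theta_t=\eta$. Then $\mathbb E_Q|e_t|^2\le(1-\eta)^{2t}|e_0|^2+C\eta$. By (6.3), the square in (6.4) is at most
$$2\eta\int_{\eta t}^{\eta(t+1)}|\dot\gamma-f_r(\gamma)|^2\,ds+C\eta^2(|e_t|^2+\eta^2),$$
with an extra $C\eta^2$ at switching steps. Summing proves the claim.

(b) Mark the steps $\lfloor s/\eta\rfloor$ at which the route starts, ends, switches radius or meets a critical point. Let $\Delta_t$ be one plus the distance from $t$ to the nearest mark. Take $\theta_t=1/(N''-t)$, where $N''$ is the first mark after $t$. Then $\theta_t\le2/\Delta_t$.

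Let $N'\le t$ be the preceding mark, or $0$ if there is none. For $N'\le t<N''$, the process $e_t/(N''-t)$ is a $Q$-martingale. Therefore
$$\mathbb E_Q|e_t|^2\le\Big(\frac{N''-t}{N''-N'}\Big)^2\mathbb E_Q|e_{N'}|^2+C\eta^2\min\{t-N',N''-t\}.$$
Also $\mathbb E_Q|e_{N''}|^2\le C\eta^2$, since $\theta_{N''-1}=1$. The initial rest lasts $\lfloor1/\eta\rfloor$ steps and starts with $|e_0|^2=O(\eta)$. Hence $\mathbb E_Q|e_t|^2\le C\eta^2\Delta_t$ for all $t$.

Next we claim that
$$|x_{t+1}-x_t-\eta f_{r_t}(w_t)|\le C(|e_t|+\eta)/\Delta_t .$$
For $\Delta_t\le4$ this follows from the linear growth of $f_r$. During the rest it follows from the Lipschitz bound on $f_0$ and from $\eta\Delta_t\le C$. At every other step, (6.2) gives $|\nabla\mathcal L(\gamma)|\ge\kappa\eta\Delta_t$ throughout the step, and (6.3) applies.

Consequently $\mathrm{KL}\le C\sum_t1/\Delta_t\le C\ln(1/\eta)$. Since $N$ is a mark, $\mathbb E_Q|e_N|^2\le C\eta^2$. ∎

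**Lemma 6.2.5.** *(Descent) Assume (G1), and let $K$ be compact. For each $w_0\in K$ there are a point $y$ and an integer $N\le C\eta^{-1}\ln(1/\eta)$ such that SGD satisfies $|w_N-y|\le C\sqrt\eta$ with probability at least $\eta^C$. Here $\mathcal L(y)\le\mathcal L(w_0)$, and $y$ either is a local minimum in $K$ or lies outside the interior of $K$. The constants are uniform in $w_0$.*

*Proof.* Follow the gradient flow until it meets $\partial K$ or until $|\nabla\mathcal L|^2\le\eta$. Let $\delta(\ell)$ be the distance from $\ell$ to the critical values attained in $K$, capped at one. Nondegeneracy gives $|\nabla\mathcal L|^2\ge\kappa\,\delta(\mathcal L)$ on $K$. The flow therefore stops within time
$$\int_{\min_K\mathcal L}^{\max_K\mathcal L}\frac{2\,d\ell}{\eta+\kappa\delta(\ell)}\le C\ln(1/\eta).$$

If it stops in the interior, it is within $C\sqrt\eta$ of a critical point $a\in K$. If $a$ is a local minimum, take $y=a$. Otherwise, restart at $a+C'\sqrt\eta\,u$, where $u$ is a unit eigenvector of $H_a$ with negative eigenvalue. Stop if this point is outside $K$.

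For large $C'$, the new point has lower loss than every point near $a$ with $|\nabla\mathcal L|^2\le\eta$. The construction thus never stops near $a$ again, and it has a bounded number of segments. Apply Lemma 6.2.4(a) to each segment, with $\mathcal A=0$ and $|e_0|=O(\sqrt\eta)$. ∎

Now we prove Theorem 3.2.1. Starting at a phase boundary, each of the following events has probability at least $\eta^C$.

1. The schedule matches a given fixed plan and ends a phase at its last step. To see this, split the plan into finitely many intervals of length at most one. Each phase has the required length and radius with probability at least $\kappa\eta^2$.
2. The schedule takes a given number $N\le C\eta^{-1}\ln(1/\eta)$ of SGD steps and then ends a phase. To see this, require SGD phases of at least $1/(2\eta)$ steps until at most $\lceil1/\eta\rceil$ steps remain. Then require one of exactly the remaining length.

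Suppose the iterate is in $D$ at a phase boundary. Apply Lemma 6.2.5 to the closed $1$-neighborhood of $D$. When the descent succeeds, the iterate has either left $D$ or come within $C\sqrt\eta$ of one of the finitely many local minima in $\overline D$.

In the latter case, Lemma 6.2.3 with $K=\overline D$ supplies a route ending outside $\overline D$. Lemma 6.2.4(b) shows that the iterate follows it with probability at least $\eta^C$.

The schedule is independent of the noise. Hence, from any phase boundary, the iterate leaves $D$ within $O(\ln(1/\eta))$ phases with probability at least $\eta^C$. Repeating this trial gives $\mathbb E[\nu]\le\eta^{-C}$. ∎

### 6.3 Proof of Theorem 3.2.2

Decrease $\epsilon$ so that $c$ is the only critical point in $B_\epsilon(c)$. The set $W$ contains every critical point and every curve $\Gamma_a$. For each local minimum $m\neq c$, apply Lemma 6.2.3 with $K=W\setminus B_\epsilon(c)$. The resulting route ends in $W\setminus K$, hence in $B_\epsilon(c)$.

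By (3.2), sublevel sets of $\mathcal L$ are compact. Given a ball of starting points, apply Lemma 6.2.5 to a sublevel set whose level exceeds the maximum of $\mathcal L$ on that ball. The point $y$ must then be a local minimum. As in Section 6.2, a trial of $O(\ln(1/\eta))$ phases started in the ball reaches $B_\epsilon(c)$ with probability at least $\eta^C$.

It remains to control returns to a ball. Since $|f_r+\nabla\mathcal L|\le C\rho$, condition (3.2) gives
$$\mathbb E\big[|w_{t+1}|^2\mid w_t,r_t\big]\le(1-\alpha\eta)|w_t|^2+C\eta.$$
The positions $Y_j$ at phase boundaries therefore satisfy
$$\mathbb E\big[|Y_{j+1}|^2\mid Y_j\big]\le(1-\kappa)|Y_j|^2+C.$$
Outside a fixed ball, the right side is at most $|Y_j|^2-1$. By optional stopping, entering that ball from $Y_0$ takes at most $|Y_0|^2$ phases in expectation.

After a trial started in the ball, the second moment is at most $C$. So each trial and the return that follows it take $O(\ln(1/\eta))$ phases in expectation. The expected number of trials is at most $\eta^{-C}$. ∎

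### 6.4 Proof of Theorem 3.2.3

**Part (i).** We use two facts from analytic geometry [21]. Two points in the same component of a compact subanalytic set are joined within it by an arc of finite length. An analytic function has finitely many critical values on a compact set.

Choose a finite union $K$ of closed balls that contains $\overline D$ in its interior. Take it close enough to $\overline D$ that $c\notin K$, that $\operatorname{diam}(K\cup\{c\})<\rho$, and that $\mathcal L$ is analytic near $K+\overline{B_\rho(0)}$. Put
$$\mathcal E=\{w\in K:\ f_r(w)=0\text{ for some }r\in[0,\rho]\}.$$
This set is compact and subanalytic. Indeed, it is the projection of the compact set of $(w,u,\sigma,r)$ defined by
$$w\in K,\quad|u|=1,\quad\sigma\ge0,\quad0\le r\le\rho,\quad\nabla\mathcal L(w)=\sigma u,\quad\nabla\mathcal L(w+ru)=0.$$

*Step 1: every local minimum $m\in\overline D$ is joined to $\partial K$ within $\mathcal E$.* Add small positive quadratic terms, cut off near $m$ and $c$, to make both points nondegenerate. Then apply Proposition 2.3.2 with a much smaller perturbation. This gives generic losses $\mathcal L_j\to\mathcal L$ in $C^2$, with local minima $m_j\to m$ and critical points $c_j\to c$.

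Stop the path of Lemma 6.2.1 for $\mathcal L_j$ when it first meets $\partial K$. A subsequence of these paths converges in the Hausdorff metric to a connected compact set that contains $m$ and meets $\partial K$. At each point of the limit, $\nabla\mathcal L$ vanishes or points at $m$ or $c$. The limit therefore lies in $\mathcal E$. So $\mathcal E$ contains an arc of finite length $\Lambda$ from $m$ to $\partial K$.

*Step 2: this arc can be traversed with arbitrarily small action.* Fix $\delta>0$. Each point of the arc has a neighborhood on which $|f_r|\le\delta$ for one constant $r$. At critical points take $r=0$. At other points, take a neighborhood on which the gradient is bounded away from zero. Choose a finite subcover and traverse the arc at speed $\delta$. The result is a regular plan of action at most $4\delta\Lambda$.

*Step 3: arbitrary starting points.* From $x\in\overline D$, the gradient flow either leaves $\overline D$ or comes arbitrarily close to a critical point in $\overline D$. A short straight segment near that point, traversed in unit time with $r=0$, has arbitrarily small action. If the point is a local minimum, move to it and use Step 2. Otherwise, move to a point below its critical value and resume the flow. There are finitely many critical values, so this terminates.

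Thus, for each $\delta>0$, every $x\in\overline D$ starts a regular plan of action at most $\delta$ that ends outside $\overline D$. By Lemma 6.2.4(a), from all starting points close enough to $x$, following this plan leads out of $D$ with probability at least $\eta^C\exp(-2C_0B\delta/\eta)$. This includes the probability that the schedule matches.

Cover $\overline D$ by finitely many such neighborhoods and repeat the trial. The escape exponent is at most $2C_0B\delta$, and $\delta$ is arbitrary. It is nonnegative because $\nu\ge\eta$.

**Part (ii).** The updates (2.1) and (2.2) agree when $r=0$, so Lemma 6.2.5 still applies. Factors polynomial in $\eta$ do not affect the exponent. It therefore suffices to follow each of the finitely many routes from Section 6.2 with probability $\exp(-(C\ln B+o(1))/\eta)$.

Delete from a route the times within $1/B$ of $Z$, and call the remaining pieces *legs*. Let $\beta>1$ be a constant to be chosen.

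Before each leg, the iterate will be within $O(1/B)$ of the leg's initial point $y$, and $|\nabla\mathcal L(y)|=O(1/B)$. Apply Lemma 6.2.4(a) to the plan that rests at $y$ with $r=0$ for time $2\beta\ln B$. Its action is $O(B^{-2}\ln B)$. For large $B$ and small $\eta$, the iterate ends within $B^{-\beta}$ of $y$ with probability at least $e^{-C/\eta}$.

Along the leg, require matching radii and $|\xi_t|\le B^{-\beta}$ at every step. The noise requirement has probability at least $B^{-C/\eta}$. Index the steps by the time of the route, and put
$$\delta_t=|w_t-\gamma(\eta t)|+\eta+B^{-\beta}.$$
The bound (6.3) holds for the increment of (2.2), divided by $\eta$, once $|x-w|$ is replaced by $|x-w|+|\xi_t|$. Together with (6.2), it gives
$$\delta_{t+1}\le\Big(1+\frac{C\eta}{\operatorname{dist}(\eta t,Z)}\Big)\delta_t .$$
The exceptions are the finitely many switching steps, where $\delta_{t+1}\le C\delta_t$.

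The product of these factors is at most $B^{C_1}$, with $C_1$ independent of $\beta$ and $B$. Take $\beta=C_1+2$. The error at the end of the leg is then at most $1/B$, as the next leg requires. For large $B$, the last leg ends outside $D$. ∎

### 6.5 Proofs of Theorems 3.3.1, 3.3.2 and 4.1.1

**Lemma 6.5.1.** *Let $D$ be a bounded component of $\{\mathcal L<\ell\}$. Suppose that any $n$ consecutive radii satisfy*
$$\sum_t\langle\nabla\mathcal L(w),f_{r_t}(w)\rangle\le-\kappa_0<0\quad\text{for all }w\in\partial D.$$
*Then from each $w_0\in D$, the update (2.1) satisfies $\liminf_{\eta\to0}\eta\ln\mathbb E[\nu]\ge\kappa B$, with $\kappa$ independent of $B$.*

*Proof.* The gradient does not vanish on $\partial D$, so near $\partial D$ the fields $f_r$ are Lipschitz uniformly in $r$. Choose $\delta>0$ so that $\mathcal L(w_0)<\ell-\delta$ and the hypothesis holds, with $\kappa_0/2$, on $\overline D\cap\{\mathcal L\ge\ell-\delta\}$.

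For a small fixed $h$, divide time into windows of $n\lfloor h/(n\eta)\rfloor$ steps. Call a window *quiet* if all partial sums of the noise increments $\zeta_t$ in it have norm at most $h^2$. By the maximal inequality for sub-Gaussian martingales, the conditional probability that a window is not quiet is at most $2d\exp(-\kappa h^3B/\eta)$.

In a quiet window that starts at $w\in D$, the iterate moves by $O(h)$. If $\mathcal L(w)\ge\ell-\delta$, its total displacement is $\eta\sum_tf_{r_t}(w)+O(h^2)$. The loss then changes by at most $-\kappa_0h/(4n)+O(h^2)$, which is negative.

By induction, $\mathcal L\le\ell-\delta+O(h)<\ell$ along the polygonal path of the iterates, until the first window that is not quiet. No exit occurs before that window. ∎

*Proof of Theorem 3.3.1.* Let $w\ne w^*$ be close to $w^*$, and put $u=\operatorname{dir}\nabla\mathcal L(w)$. For a small fixed $r_0$, local convexity gives
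$$\langle\nabla\mathcal L(w+ru),u\rangle\ge|\nabla\mathcal L(w)|\quad\text{for }0\le r\le r_0.$$
For $r\in R\cap[r_0,\rho]$, the left side is uniformly positive by (3.3) and compactness. Apply Lemma 6.5.1 with $n=1$ to a small sublevel component around $w^*$ that is contained in $D$. ∎

*Proof of Theorem 3.3.2.* The Brouwer degree of $x\mapsto H_{w^*}\nabla\mathcal L(w^*+x)$ on $B_\rho(0)$ is a sum of an even number of signs. It therefore differs from the degree of the identity, so the linear homotopy between the two maps vanishes somewhere on the sphere. This gives a unit vector $u_0$ and $\lambda>0$ with
$$-H_{w^*}\nabla\mathcal L(w^*+\rho u_0)=\lambda u_0.$$
Lemma 6.2.2 supplies a route of constant radius $\rho$ and duration $T\le1$. Take $0<\epsilon<|\gamma(T)-w^*|$ and apply Lemma 6.2.4(b) with $e_0=0$. ∎

*Proof of Theorem 4.1.1.* On $\partial D$, the sum in Lemma 6.5.1 is at most
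$$-|\nabla\mathcal L|\big((n-1)|\nabla\mathcal L|-g_{\max}\big)\le-g_{\min}\big((n-1)g_{\min}-g_{\max}\big)<0.$$
The lemma gives the claim. ∎
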